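# How Low Is Low Enough? A Square Law for Learning Minimum Variance Features in Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Label smoothing pushes linear classifiers toward the input coordinates with the least within-class variance, and experiments suggest that it does the same to the latent features of neural networks. We prove this for two-layer ReLU networks of arbitrary width. We first consider data whose label is encoded in two nonlinear latent features: a faint one with low variance and a prominent one with high variance. Weight decay alone follows the prominent feature. With any amount of label smoothing and small weight decay, the network ignores that feature, provided that the low variance is below roughly the *square* of the high variance. The exponent 2 is asymptotically sharp for near-minimizers. The main tool is an inequality, free of both dimension and width, which shows that a network that is nearly constant on each class is nearly invariant to a broad family of latent features that vary within classes. We use it to prove collapse of hidden representations and a guarantee for SGD from any initialization. Finally, we show that the invariance extends to tanh networks of every depth and fails for three-layer ReLU networks.

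## 1 Introduction

Label smoothing (Szegedy et al., 2016) replaces hard labels with soft ones, so every example has a finite optimal logit. Chidambaram & Ge (2025) proposed that this makes models prefer latent features with low within-class variance. They proved it for linear models, where the features are input coordinates. In neural networks, they observed lower variance in hidden representations and greater reliance on faint spurious features. For nonlinear models, however, they proved only that small loss requires small output variance.

That bound does not identify the feature being used. A network is a universal approximator, so it can compute a high variance feature and then flatten it to one value per class. Its outputs then have almost no variance, although it relies entirely on the high variance feature. It is therefore unclear why the linear principle should survive.

We show that it survives because flattening is expensive. The moments of a two-layer network are *analytic* functions of a latent feature that is spread over many coordinates, even though the network is not smooth. An analytic function of moderate size cannot be nearly constant on one interval and take a different value nearby. The wider the interval, the stronger this constraint, and this is how variance enters.

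### 1.1 Main Contributions

Informally, we prove the following.

> *Under label smoothing, a two-layer network discards a high variance latent feature, however predictive, once another feature predicts the label with quadratically smaller variance, however faint.*

Section 3.1 proves this for a distribution with two latent features, shows that the exponent is sharp, and shows that weight decay alone makes the opposite choice. Section 3.2 gives the underlying inequality for general distributions and applies it to hidden representations and SGD. Section 3.3 treats deeper networks.

### 1.2 Related Work

**Label Smoothing.** Müller et al. (2019) observed that label smoothing tightens class clusters. Beck et al. (2026) extended the linear theory, identifying the solution with Fisher's discriminant for Gaussian data. Puli et al. (2023) studied a related effect of uniform margins. Feature learning results for neural networks exist for Mixup (Chidambaram et al., 2023; Zou et al., 2023), which also changes the inputs.

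**Neural Collapse and Shortcuts.** Zhou et al. (2022) and Guo et al. (2024) analyze neural collapse (Papyan et al., 2020) under label smoothing. They treat representations as free variables, so they cannot say which features of the input are used. Lim et al. (2026) study shortcuts through the neural tangent kernel. LaBonte & Muthukumar (2026) prove that SGD with hard labels prefers a linear shortcut to an XOR feature.

**Extrapolation and Approximation.** Kalavasis et al. (2024) prove transfer inequalities for low-degree polynomials and ask to what extent neural networks can satisfy them. Stable continuation of analytic functions is classical (see Vessella, 1999; Demanet & Townsend, 2019), and Lemma A.2 is a version of it. Wojtowytsch (2022) shows that exactly flat radial bumps are expensive for two-layer networks. Our constructions approximate radial functions by averaging over directions, as in Safran et al. (2019), using random Fourier features (Rahimi & Recht, 2007) and the sampling argument in Barron (1993).

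## 2 Preliminaries

**Notation.** Labels $Y$ are uniform on $\{\pm1\}$, $\sigma$ is the sigmoid, and $\operatorname{err}_\pi(f)=\mathbb P_\pi(Yf(X)\le0)$. Constants $c,C>0$ may change between lines and depend on fixed parameters. They never depend on the dimension, the width, or the weight decay strength.

**Networks.** Until Section 3.3, a network is a function

$$f(x)=b_0+\sum_{j=1}^N a_j\,(w_j^\top x+b_j)_+$$

of arbitrary finite width $N$, together with its parameters. We set

$$B(f)=\sum_j|a_j|\,\|w_j\|,\qquad \mathcal W(f)=\frac12\sum_j\big(a_j^2+\|w_j\|^2\big).$$

We have $B(f)\le\mathcal W(f)$, with equality after rescaling each neuron.

**Label smoothing with weight decay.** For $\alpha\in[0,1)$ and $\beta>0$, define

$$J(f)=-\mathbb E_\pi\Big[\big(1-\tfrac\alpha2\big)\log\sigma(Yf(X))+\tfrac\alpha2\log\sigma(-Yf(X))\Big]-\mathrm{Ent}_\alpha+\beta\,\mathcal W(f),$$

where $\mathrm{Ent}_\alpha$ is the binary entropy of $\alpha/2$. The case $\alpha=0$ is standard cross-entropy with weight decay. For $\alpha>0$, the optimal margin is $\tau=\log\frac{2-\alpha}{\alpha}$, and

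$$J(f)=\mathbb E_\pi\,\psi(Yf(X)-\tau)+\beta\,\mathcal W(f),$$

where $\psi(0)=\psi'(0)=0$ and $\psi''(v)=\sigma'(\tau+v)$.

Let $J^*$ be the infimum of $J$ over all widths. It is positive on the distributions for which we use it, since constant predictors have positive excess loss. A *near-minimizer* is a network with $J(f)\le2J^*$.

## 3 Main Theoretical Results

Complete proofs are in Appendix A.

### 3.1 Two Competing Latent Features

Consider an image with two textured regions whose contrasts both encode the label.

**Definition 3.1 (Two-Feature Distribution).** Fix $0<\rho\le\Delta\le1/4$, $r>1$ and $\gamma\in(0,1]$. Under $\pi$, given $Y$, the features $Z_{\mathcal H}$ and $Z_{\mathcal L}$ are independent and uniform on intervals centered at $\frac12+\Delta Y$, of lengths $\rho$ and $\rho^r$ respectively. Given these features, the input $X=(X_{\mathcal L},X_{\mathcal H})$ has independent blocks

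$$X_{\mathcal L}\sim N\big(0,\gamma^2(1+Z_{\mathcal L})I_d\big),\qquad X_{\mathcal H}\sim N\big(0,(1+Z_{\mathcal H})I_d\big).$$

The *conflict distribution* $\pi'$ is the same, except that $Z_{\mathcal H}$ is centered at $\frac12-\Delta Y$.

Each feature determines the label under $\pi$, each has positive variance, and neither changes the mean of $X$. A classifier that follows $Z_{\mathcal L}$ has error near $0$ on $\pi'$, and one that follows $Z_{\mathcal H}$ has error near $1$. We work in the regime

$$\beta\to0,\qquad d/\log(1/\beta)\to\infty,\qquad \alpha,\gamma,\Delta,\rho,r\text{ fixed}.\tag{3.1}$$

Without label smoothing, a faint feature loses regardless of its variance.

**Theorem 3.2.** Let $\alpha=0$. In regime (3.1), every near-minimizer satisfies $\operatorname{err}_\pi(f)\to0$ and

$$\operatorname{err}_{\pi'}(f)\ge1-300\gamma/\Delta-o(1).$$

**Proof Sketch.** The norm and the typical margin are both of order $\log(1/\beta)$. Resampling $X_{\mathcal L}$ therefore changes the output by only an $O(\gamma/\Delta)$ fraction of the margin.

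With label smoothing, the outcome is governed by $r$, and $\gamma$ plays no role.

**Theorem 3.3 (Square Law).** The following hold in regime (3.1), for every $\alpha\in(0,1)$ and $\gamma\in(0,1]$.

1. There is a finite $r_0(\Delta)$, with $r_0(\Delta)\to2$ as $\Delta\to0$, such that if $r>r_0(\Delta)$ and $\rho\le\rho_0(r,\Delta)$, then **every** near-minimizer satisfies
$$\mathbb E_{\pi'}\min\{|f(X)-\tau Y|,1\}=O(\beta^{c}).$$
In particular, $\operatorname{err}_{\pi'}(f)\to0$.

2. If $r<2$, $\Delta\le\Delta_0(r)$ and $\rho\le\rho_0(r,\Delta)$, then **some** near-minimizer satisfies
$$\mathbb P_{\pi'}\big(|f(X)-\tau Y|\ge\beta^{-c}\big)\ge\tfrac12-o(1).$$

**Proof Sketch.** Flattening $Z_{\mathcal L}$ to order $n$ on *both* classes leaves error about $\rho^{rn}$ and costs norm about $\Delta^{-2n}$. An error this small forces flatness in $Z_{\mathcal H}$ to order $rn$ on each class. Moving $Z_{\mathcal H}$ to the other class then changes the output by at most about $\Delta^{-2n}\Delta^{rn}$, which vanishes for $r>2$. For $r<2$, we prove a matching lower bound on $J^*$. A high power of the difference between the two features can then be added at negligible cost.

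For small $\gamma$ and under the conditions of part 1, the two objectives thus give opposite predictions on almost all conflicting inputs. Label smoothing helps when $Z_{\mathcal H}$ is spurious and hurts when $Z_{\mathcal L}$ is.

### 3.2 General Data Distributions

The mechanism requires neither Gaussian data nor a particular training procedure.

**Definition 3.4 (Latent Data Distribution).** Let $U$ be any random variable that determines $Y$, an input block $X_{\mathcal L}$, and a vector $\mu_U\in\mathbb R^d$. Let $Z$ take values in $K=[0,1]^m$. The remaining block is $X_{\mathcal H}=\mu_U+\xi$, where $\xi\sim P_{u,z}$ given $(U,Z)=(u,z)$, and $P_{u,z}$ is specified for all $z\in K$. A *shift* of this distribution $\pi$ is any $\pi'$ obtained by changing the conditional law of $Z$ given $U$.

**Assumption 3.5 (High Variance).** Given $U$, the feature $Z$ has density at most $1/\rho$ under $\pi$.

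**Assumption 3.6 (Diffuse Feature).** Fix $\kappa\ge1$ and let $K_\kappa=\{z\in\mathbb C^m:\operatorname{dist}(z,K)<1/\kappa\}$. For each $u$, the function $M_z(\zeta)=\mathbb E_{P_{u,z}}e^{\zeta^\top\xi}$ extends holomorphically to $K_\kappa\times\mathbb C^d$, with

$$|M_z(\zeta)|\le\kappa\exp\big(\kappa\|\operatorname{Re}\zeta\|^2-\|\operatorname{Im}\zeta\|^2/\kappa\big).$$

Assumption 3.6 describes features that no single projection reveals precisely, although the whole input may. Appendix A.1 verifies it, with $\kappa$ independent of $d$, in two cases:

- Gaussians whose mean and covariance are affine in $z$, with bounded mean and with eigenvalues bounded above and below.
- Any number of independent patches, each drawn from $(1-z)P_0+zP_1$ and corrupted by standard Gaussian noise. Here $P_0,P_1$ are arbitrary centered distributions on a fixed ball.

**Theorem 3.7.** Under Assumptions 3.5 and 3.6, there are $q_0\in(0,1)$ and $C_0\ge1$, depending only on $\kappa$ and $m$, with the following property. Let $q=q_0$ and

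$$0<\theta<\frac{\log(1/q)}{2\log(C_0/(q\rho))}.$$

Then every network $f$, measurable target $t(U)$ and shift $\pi'$ satisfy

$$\mathbb E_{\pi'}\min\{|f(X)-t(U)|,1\}\le C\,(1+B(f))\Big(\mathbb E_\pi\min\{(f(X)-t(U))^2,1\}\Big)^{\theta}.\tag{3.2}$$

If $m=1$ and $Z$ lies in a fixed interval of length $\ell$ under both distributions, one may take $q=\min\{q_0,C_0\ell\}$. The constant $C$ depends only on $\kappa,m,\rho,q,\theta$.

**Proof Sketch.** The squared residual is a sum of terms that each involve at most two projections of $\xi$. Its conditional expectation is therefore a bounded analytic function of $z$. Small loss makes this function small on a set of volume $\rho/2$, and smallness propagates to all of $K$.

With $t=\tau Y$, the expectation on the right of (3.2) is at most a constant times the excess label smoothing loss. With $t=\mathbb E[f\mid Y]$, it is at most the within-class logit variance. So at bounded norm, any regularizer that reduces this variance enough forces invariance. This gives an out-of-distribution answer to the question of Chidambaram & Ge (2025) about whether low variance affects performance causally.

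We next consider a single faint coordinate $X_{\mathcal L}=\gamma Y$, as in their perturbed CIFAR experiments. Let

$$\mathcal V(f)=\sum_j\mathbb E\operatorname{Var}\big((w_j^\top X+b_j)_+\mid Y\big)$$

be the total within-class variance of the hidden layer.

**Theorem 3.8.** Suppose Assumptions 3.5 and 3.6 hold with $U=Y$, $X_{\mathcal L}=\gamma Y$, $\mu_U=0$, and $P_{u,z}$ independent of $u$.

1. If $\alpha>0$ and $J(f)\le J^*+\beta^2$, then $\sum_j\|w_{j,\mathcal H}\|^2=O(\beta^\theta)$ and $\mathcal V(f)=O(\beta^\theta)$ as $\beta\to0$.
2. If $\alpha=0$, $X_{\mathcal H}$ is as in Definition 3.1, and $\gamma\le\Delta/600$, then in regime (3.1) every near-minimizer has $\mathcal V(f)\ge c\log(1/\beta)$.

The invariance is also reached by SGD, without weight decay. Write $\tilde x=(x,1)$ and add a skip connection:

$$f(x)=s^\top\tilde x+a^\top(W\tilde x)_+.$$

Define $s^*$ by $s^{*\top}\tilde x=\tau x_{\mathcal L}/\gamma$.

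**Theorem 3.9.** Suppose Assumptions 3.5 and 3.6 hold, $X_{\mathcal L}=\gamma Y$, and $\alpha>0$. Take any width and initialization, and choose $D,R\ge1$ with

$$D^2\ge\|s_0-s^*\|^2+\|a_0\|^2+\|W_0\|_F^2,\qquad\mathbb P_\pi(\|\tilde X\|>R)\le T^{-2}.$$

Train all parameters by online SGD on the label smoothing loss, with step size $\eta\le1/(2R^2D^2)$. For every shift $\pi'$, the iterates satisfy

$$\frac1T\sum_{i=0}^{T-1}\mathbb E\operatorname{err}_{\pi'}(f_i)\le CD^2\Big(\frac{D^2}{\eta T}\Big)^{\theta}.$$

For the Gaussian block of Definition 3.1, we can take $R^2=O(d+\log T)$, so polynomially many samples suffice. The initial network may already classify using $Z$ alone. In that case, label smoothing makes it unlearn the feature.

### 3.3 Deeper Networks

Beyond two layers, the answer depends on the activation.

**Theorem 3.10.** Suppose Assumptions 3.5 and 3.6 hold. Let $f$ be a tanh network with $k\ge2$ hidden layers of arbitrary widths. Its biases and first-layer weights are unrestricted, and every later unit, including the linear output, has incoming $\ell_1$ weight at most $B$. There are $C,\theta>0$, depending only on $\kappa,m,\rho,B,k$, such that for every target $t(U)$ and shift $\pi'$,

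$$\mathbb E_{\pi'}\min\{|f-t|,1\}\le C\big(\mathbb E_\pi\min\{(f-t)^2,1\}\big)^\theta.$$

**Proposition 3.11.** In Definition 3.1, there is a three-layer ReLU network with excess label smoothing loss $O(e^{-cd})$ and $\operatorname{err}_{\pi'}\ge1-e^{-cd}$. Its sum of squared weights is bounded independently of $d$.

**Comparisons to existing results.** The feature selection theorems of Chidambaram & Ge (2025) and Beck et al. (2026) concern linear models. There, the weight on a predictive high variance feature generally vanishes only as the competing variance tends to zero. In Theorem 3.3, both features are nonlinear, both variances stay fixed and positive, and the dependence on $Z_{\mathcal H}$ still vanishes.

A change of measure cannot give (3.2), because the total variation distance between $\pi$ and $\pi'$ in Definition 3.1 tends to one. Nor does the Gaussian noise explain it. If $Z_{\mathcal H}$ were constant on each class, the network $\|x_{\mathcal H}\|_1/d$ would violate (3.2) as $d\to\infty$.

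## 4 Conclusion

The minimum variance principle holds for the latent features of two-layer networks, where it takes the form of a square law. The invariance behind it persists at every depth for tanh networks, but small loss and bounded norm do not enforce it in three-layer ReLU networks.

Several questions remain. Our converse concerns near-minimizers of the population objective, and does not determine what exact minimizers predict when $r<2$. The SGD result uses a skip connection and a feature with zero variance. We have not treated Mixup, whose optimal logits are unbounded.

## A Omitted Proofs

### A.1 Helper Lemmas

**Lemma A.1.** For $\alpha\in(0,1)$ and real $v,w$,

$$c\min\{v^2,|v|\}\le\psi(v)\le v^2/8,\qquad\psi'(v)^2\le\psi(v)/2,\qquad\psi(v+w)\le\tfrac54\psi(v)+w^2.$$

*Proof.* The first claim follows from $0<\psi''\le1/4$ and convexity. We also have

$$0\le\psi(v+w)\le\psi(v)+\psi'(v)w+w^2/8.$$

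Taking $w=-4\psi'(v)$ gives the second claim. The third follows from $\psi'(v)w\le\psi'(v)^2/2+w^2/2$. ∎

For a bounded simply connected domain $\Omega\subset\mathbb C$, choose a conformal map $\chi$ onto the unit disc and put

$$b_s(t)=\frac{\chi(t)-\chi(s)}{1-\overline{\chi(s)}\chi(t)}.$$

For $s,t$ in a compact real interval $I\subset\Omega$, compactness gives

$$c_0|s-t|\le|b_s(t)|\le\min\{q_0,C|s-t|\},\tag{A.1}$$

where $q_0<1$ and all constants depend only on $\Omega$ and $I$.

**Lemma A.2 (Propagation of smallness).** Let $F$ be holomorphic on $\Omega$ with $|F|\le1$. Suppose $|F|\le\varepsilon$ on a set $E\subset I$ of measure at least $\lambda>0$. If $|b_s(t)|\le q<1$ for all $s\in E$, then

$$|F(t)|\le\frac3q\,\varepsilon^{\log(1/q)/\log(C/(q\lambda))},\qquad C=C(\Omega,I).$$

*Proof.* We may assume that $E$ is closed and $0<\varepsilon\le1$. Put $C=\max\{2e/c_0,|I|\}$, $A=C/\lambda$, and

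$$n=\lfloor\log(1/\varepsilon)/\log(A/q)\rfloor,$$

so that $\varepsilon A^n\le q^n$. It suffices to prove $|F(t)|\le3q^n$, which is trivial for $n=0$.

For $n\ge1$, choose $t_0,\dots,t_n\in E$ with $|E\cap(-\infty,t_j]|=j\lambda/n$. Then $|t_i-t_j|\ge|i-j|\lambda/n$. The function

$$F_n=\sum_{j=0}^nF(t_j)\prod_{i\ne j}\frac{b_{t_i}}{b_{t_i}(t_j)}$$

agrees with $F$ at these points. On $\Omega$, it satisfies

$$|F_n|\le\varepsilon\Big(\frac n{c_0\lambda}\Big)^n\sum_j\frac1{j!(n-j)!}\le\varepsilon A^n\le q^n.$$

Thus $|F-F_n|\le2$. Dividing by the Blaschke product $\prod_jb_{t_j}$ and applying the maximum principle gives $|F(t)-F_n(t)|\le2q^{n+1}$. ∎

**Lemma A.3 (Analytic projections).** Under Assumption 3.6, fix $u$ and write $\mathbb E_z$ for expectation under $P_{u,z}$. Let $Q\in\mathbb R^{d\times n}$ have orthonormal columns, and let $g$ be measurable with polynomial growth. Then $z\mapsto\mathbb E_zg(Q^\top\xi)$ extends holomorphically to $K_\kappa$. The extension is bounded by $\kappa^{n+1}\mathbb E|g(G)|$, where $G\sim N(0,2\kappa I_n)$.

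*Proof.* For $v,a\in\mathbb R^n$, set

$$p_z(v)=(2\pi)^{-n}\int_{\mathbb R^n}e^{-(a+ib)^\top v}M_z(Q(a+ib))\,db.$$

By Gaussian decay in $b$, this is holomorphic in $z$, and by Cauchy's theorem it is independent of $a$. For $z\in K$, Fourier inversion at $a=0$ shows that it is the density of $Q^\top\xi$. Taking $a=v/(2\kappa)$ gives

$$|p_z(v)|\le\kappa(2\pi)^{-n}(\pi\kappa)^{n/2}e^{-\|v\|^2/(4\kappa)}.$$

The right side is $\kappa^{n+1}$ times the density of $G$. Hence $\int gp_z$ is the required extension. ∎

**Verification of Assumption 3.6.** Write $\zeta=a+ib$. For $N(0,(1+z)I_d)$ and $\operatorname{dist}(z,[0,1])<1/4$,

$$\log|M_z(\zeta)|=\tfrac12\operatorname{Re}(1+z)\,(\|a\|^2-\|b\|^2)-(\operatorname{Im}z)\,a^\top b\le\tfrac54\|a\|^2-\tfrac14\|b\|^2.$$

So $\kappa=4$ works. It also works for two independent blocks of this form, each with its own latent coordinate.

For a general affine Gaussian family, moving from $K$ to $K_\kappa$ changes the quadratic term of $\log M_z$ by $O(\|\zeta\|^2/\kappa)$, and the linear term is $O(\|\zeta\|)$. Both are absorbed by taking $\kappa$ large.

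For a patch supported in a ball of radius $R$, let $m_z$ be its moment generating function before adding noise, and let $\zeta$ be restricted to that patch. Hoeffding's lemma gives $|m_t|\le e^{R^2\|a\|^2/2}$ for $t\in[0,1]$. Since both distributions are centered, Taylor's theorem gives

$$|m_1-m_0|\le R^2\|\zeta\|^2e^{R\|a\|}\le2R^2\|\zeta\|^2e^{R^2\|a\|^2/2}.$$

Thus $|m_z|\le\exp(R^2\|a\|^2/2+2R^2\|\zeta\|^2/\kappa)$ on $K_\kappa$. Multiplying by the noise factor $e^{(\|a\|^2-\|b\|^2)/2}$, and then over patches, shows that $\kappa=8R^2+4$ works.

### A.2 Proofs for Section 3.1

We use Theorem 3.7, which is proved independently in Appendix A.3. Put $\Lambda=\log(1/\beta)$.

**Proof of Theorem 3.2.** Let

$$f_0(x)=\sqrt{\pi/2}\,\|x_{\mathcal H}\|_1/d-\sqrt{3/2}.$$

This is a network with $B(f_0)\le3$. Given $(Y,Z_{\mathcal H})$, the mean of $Yf_0$ is $Y(\sqrt{1+Z_{\mathcal H}}-\sqrt{3/2})\ge\Delta/6$. Moreover, $f_0$ is a $2/\sqrt d$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives, for $t\ge0$,

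$$\mathbb E_\pi e^{-tYf_0}\le e^{-t\Delta/6+2t^2/d}.\tag{A.2}$$

For $t=12\Lambda/\Delta$, this is eventually at most $\beta$. Comparing with $tf_0$ yields $J^*\le37\beta\Lambda/\Delta$. A near-minimizer therefore satisfies

$$\mathcal W(f)\le74\Lambda/\Delta,\qquad\mathbb P_\pi(Yf\le\Lambda/2)\le\frac{74\beta\Lambda/\Delta}{\log(1+\sqrt\beta)}\to0.\tag{A.3}$$

Draw $(X,Y)\sim\pi$ and a fresh block $X'_{\mathcal L}$ from class $-Y$. Then $((X'_{\mathcal L},X_{\mathcal H}),-Y)\sim\pi'$. For every unit vector $v$, we have $\mathbb E|v^\top(X_{\mathcal L}-X'_{\mathcal L})|\le2\gamma$. Summing over neurons gives

$$\mathbb E|f(X)-f(X'_{\mathcal L},X_{\mathcal H})|\le2\gamma B(f).$$

By Markov's inequality, this difference is at least $\Lambda/2$ with probability at most $296\gamma/\Delta$. Outside this event and the one in (A.3), the prediction remains $Y$, which is wrong under $\pi'$. ∎

For Theorem 3.3, define

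$$V_{\mathcal L}=\frac{\|X_{\mathcal L}\|^2}{\gamma^2d},\qquad V_{\mathcal H}=\frac{\|X_{\mathcal H}\|^2}d,\qquad\varphi=(\varphi_{\mathcal L},\varphi_{\mathcal H})=(e^{-V_{\mathcal L}},e^{-V_{\mathcal H}}).$$

Call a sample *typical* if $|V_{\mathcal L}-1-Z_{\mathcal L}|$ and $|V_{\mathcal H}-1-Z_{\mathcal H}|$ are both at most $\rho^r$. Under either distribution, chi-squared concentration bounds the probability of an atypical sample by $4e^{-cd}$. In regime (3.1), this is eventually smaller than any fixed power of $\beta$.

For a polynomial $P$, let $\|P\|_1$ be the sum of the absolute values of its coefficients. Note that $|P(\varphi)|\le\|P\|_1$ everywhere.

**Lemma A.4.** In regime (3.1), let $P$ be a real bivariate polynomial of degree $n=O(\Lambda)$ with $\|P\|_1=O(1/\beta)$. There is a network $g$ with $\mathcal W(g)\le\|P\|_1\beta^{-o(1)}$ and $\mathbb E(g-P(\varphi))^2=O(\beta^2)$ under both $\pi$ and $\pi'$.

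*Proof.* Each monomial satisfies $\varphi_{\mathcal L}^i\varphi_{\mathcal H}^j=\mathbb E_w\cos(w^\top X)$, where $w$ has independent blocks

$$w_{\mathcal L}\sim N\big(0,2iI_d/(\gamma^2d)\big),\qquad w_{\mathcal H}\sim N(0,2jI_d/d).$$

We have $\mathbb E\|w\|\le\sqrt{2n}/\gamma$. For typical $X$, the variance of $w^\top X$ is at most $6n$.

Let $h$ interpolate the cosine linearly on a grid of mesh at most $\beta^2$ in $[-C\Lambda,C\Lambda]$, and be constant outside this interval. Then $|h|\le1$. The total variation of $h'$ is $O(\Lambda)$, so $h$ is a network with $B(h)=O(\Lambda)$. For large $C$, a Gaussian tail bound shows that $\mathbb E_wh(w^\top X)$ is within $O(\beta^2)$ of the monomial on typical samples.

Average $\lceil\beta^{-4}\rceil$ independent copies of $h(w^\top x)$. The expected squared sampling error under $(\pi+\pi')/2$ is at most $\beta^4$. By Markov's inequality, some draw has squared sampling error at most $3\beta^4$ and $B=O(\Lambda^{3/2})$. Atypical samples contribute negligibly, because all these functions are bounded by one. Sum over monomials and rescale the neurons. ∎

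**Proof of Theorem 3.3, part 1.** The standard majority polynomial

$$\mathrm{Maj}_n(v)=\sum_{j=n}^{2n-1}\binom{2n-1}jv^j(1-v)^{2n-1-j}$$

satisfies $\mathrm{Maj}_n(1-v)=1-\mathrm{Maj}_n(v)$, and $|\mathrm{Maj}_n(v)|\le(8|v|)^n$ for $|v|\le1$. Let $A$ be the affine map sending $e^{-3/2+\Delta}$ to $0$ and $e^{-3/2-\Delta}$ to $1$. Its coefficients are $O(1/\Delta)$. Set

$$P(\varphi)=\tau\big(2\,\mathrm{Maj}_n(A(\varphi_{\mathcal L}))-1\big).$$

For an absolute constant $C_1\ge1$ and small $\rho$,

$$\|P\|_1\le C(C_1/\Delta)^{2n},\qquad|P(\varphi)-\tau Y|\le C(C_1\rho^r/\Delta)^n\quad\text{on typical samples}.$$

Take the least $n$ with $(C_1\rho^r/\Delta)^{2n}\le\beta$. Then $\|P\|_1=O(\beta^{-\lambda})$, where

$$\lambda=\frac{\log(C_1/\Delta)}{\log(\Delta/(C_1\rho^r))}.$$

For small $\rho$ we have $\lambda<1$, so Lemmas A.1 and A.4 give $J^*\le\beta^{1-\lambda-o(1)}$. Every near-minimizer thus has

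$$B(f)\le\beta^{-\lambda-o(1)},\qquad\mathbb E_\pi\min\{(f-\tau Y)^2,1\}\le\beta^{1-\lambda-o(1)}.$$

Apply Theorem 3.7 with $U=(Y,X_{\mathcal L})$, $Z=Z_{\mathcal H}$, $\kappa=4$ and $q=\min\{q_0,3C_0\Delta\}$. It gives

$$\mathbb E_{\pi'}\min\{|f-\tau Y|,1\}\le\beta^{\theta(1-\lambda)-\lambda-o(1)}.$$

As $\rho\to0$, we have $\lambda\log(1/\rho)\to\log(C_1/\Delta)/r$, and we may choose $\theta$ so that $\theta\log(1/\rho)\to\frac12\log(1/q)$. The exponent is therefore positive for all small $\rho$ whenever

$$r>r_0(\Delta):=\frac{2\log(C_1/\Delta)}{\log(1/q)}.$$

This threshold tends to $2$ as $\Delta\to0$. Neither $\lambda$ nor $\theta$ depends on $\alpha$ or $\gamma$. ∎

**Proof of Theorem 3.3, part 2.** Assume $\Delta<1/30$, and take $\rho$ small enough that

$$\mu:=\frac{\log(1/(30\Delta))}{r\log(1/\rho)}<\frac12.$$

*Step 1: eventually $J^*\ge\beta^{1-\mu}$.* Suppose instead that $J(f)\le\beta^{1-\mu}$ along a subsequence. Then $B(f)\le\beta^{-\mu}$, and Lemma A.1 gives $\mathbb E|f-\tau Y|\le C\beta^{(1-\mu)/2}$. Since $\mathbb E|f(X)-f(0)|\le CB(f)$, we also have $|f(0)|\le C\beta^{-\mu}$.

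Define $F(z_1,z_2)=\mathbb E[f\mid Z_{\mathcal L}=z_1,Z_{\mathcal H}=z_2]$ on $[0,1]^2$ using the Gaussian laws in Definition 3.1. Apply Lemma A.3 to each neuron of $f-f(0)$, viewed as a function of $(X_{\mathcal L}/\gamma,X_{\mathcal H})$. This shows that $F$ is holomorphic and bounded by $C\beta^{-\mu}$ within distance $1/4$ of $[0,1]^2$.

Let $Q_y$ be the rectangle of latent values in class $y$. Jensen's inequality and Cauchy's estimates give

$$\|F-\tau y\|_{L^1(Q_y)}\le C\beta^{(1-\mu)/2},\qquad\|F-\tau y\|_{C^k(Q_y)}\le C_k\beta^{-\mu}.$$

On a fixed rectangle, the Gagliardo–Nirenberg inequality states that $\|g\|_\infty\le C_k\|g\|_{L^1}^{k/(k+2)}\|g\|_{C^k}^{2/(k+2)}$. Taking $k$ large gives

$$\sup_{Q_y}|F-\tau y|\le C\beta^{1/2-\mu}.\tag{A.4}$$

Now restrict to the diagonal and define

$$G(s^2)=\frac{F(\frac12+s,\frac12+s)-F(\frac12-s,\frac12-s)}{2s},\qquad|s|<1/8.$$

The right side is even and holomorphic in $s$. So $G$ is holomorphic on $|w|<1/64$, and the maximum principle bounds it by $C\beta^{-\mu}$.

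If $s$ is real and $|s-\Delta|\le\rho^r/2$, the two diagonal points lie in $Q_1$ and $Q_{-1}$. By (A.4),

$$|G(w)-\tau w^{-1/2}|\le C\beta^{1/2-\mu}$$

on an interval of length $2\Delta\rho^r$ contained in $(0,3\Delta^2]$.

Take the $n$-th divided difference at $n+1$ equally spaced points spanning this interval. For a smooth real function, it equals the $n$-th derivative divided by $n!$ at some point of the interval. Its absolute value is therefore:

- at least $\tau(6\Delta^2)^{-n}$ for $\tau w^{-1/2}$, since $\big|\binom{-1/2}n\big|\ge2^{-n}$;
- at most $C\beta^{-\mu}128^n$ for $G$, by Cauchy's estimate.

For the difference of these two functions, the explicit formula for divided differences gives the bound

$$C\beta^{1/2-\mu}\Big(\frac n{2\Delta\rho^r}\Big)^n\frac{2^n}{n!}\le C\beta^{1/2-\mu}\Big(\frac e{\Delta\rho^r}\Big)^n.$$

Choose $n=\lfloor(\frac12-\mu)\Lambda/\log(e/(\Delta\rho^r))\rfloor$, which makes the last bound $O(1)$. Together, the three bounds imply $(768\Delta^2)^{-n}\le C\beta^{-\mu}$. Since $768<28^2$, taking logarithms and letting $\beta\to0$ yields

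$$\mu\ge(1-2\mu)\frac{\log(1/(28\Delta))}{\log(e/(\Delta\rho^r))}.$$

As $\rho\to0$, the ratio of the right side to $\mu$ tends to $\log(1/(28\Delta))/\log(1/(30\Delta))>1$. This is a contradiction for small $\rho$.

*Step 2: a cheap perturbation.* Let

$$P(\varphi)=\big(42(\varphi_{\mathcal L}-\varphi_{\mathcal H})/\Delta\big)^n,$$

where $n$ is now the least integer with $(126\rho/\Delta)^n\le\sqrt\beta$.

On typical samples from $\pi$, we have $|V_{\mathcal L}-V_{\mathcal H}|\le3\rho$, so $|P(\varphi)|\le\sqrt\beta$. On typical samples from $\pi'$, we have $|V_{\mathcal L}-V_{\mathcal H}|\ge\Delta$ and $V_{\mathcal L},V_{\mathcal H}\le3$. Hence $|\varphi_{\mathcal L}-\varphi_{\mathcal H}|\ge\Delta/21$ and $|P(\varphi)|\ge2^n$. Finally,

$$\|P\|_1=(84/\Delta)^n=O(\beta^{-\nu}),\qquad\nu=\frac{\log(84/\Delta)}{2\log(\Delta/(126\rho))}.$$

Because $r<2$, taking $\Delta$ and then $\rho$ small ensures $\nu<\mu$. By Lemma A.4 and Step 1, there is a network $g$ with

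$$\mathbb E_\pi g^2+\beta\mathcal W(g)=o(J^*),\qquad\mathbb P_{\pi'}(|g|\ge2^{n-1})\to1.$$

Choose $f$ with $J(f)\le\frac32J^*$. Lemma A.1 gives $J(f\pm g)\le(\frac{15}8+o(1))J^*$, so both $f+g$ and $f-g$ are near-minimizers. Wherever $|g|\ge2^{n-1}$, at least one of them differs from $\tau Y$ by at least $2^{n-1}\ge\beta^{-c}$. One of the two therefore does so with probability at least $\frac12-o(1)$. ∎

### A.3 Proofs for Section 3.2

**Proof of Theorem 3.7.** Condition on $U=u$, and put

$$g=f(X)-t(u),\qquad S=1+B(f),\qquad\varepsilon_u=\mathbb E_\pi[\min\{g^2,1\}\mid U=u].$$

We show that $\mathbb E_z\min\{|g|,1\}\le CS\varepsilon_u^\theta$ for each $z$ allowed under the shift. Averaging and Jensen's inequality then give (3.2). The claim is trivial for $\varepsilon_u\ge1/2$, so assume otherwise.

Since ReLU is 1-Lipschitz, we can write

$$g=g_0+\sum_jc_jg_j(v_j^\top\xi),$$

where $g_0$ is constant, $\|v_j\|=1$, $|g_j(s)|\le|s|$ and $\sum_j|c_j|\le B(f)$. Lemma A.3 gives $(\mathbb E_z|g-g_0|^p)^{1/p}\le C_pB(f)$ for all $p\ge1$ and $z\in K$. Also, $|g|<1$ with conditional probability above $1/2$, so Markov's inequality gives $|g_0|\le CS$.

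Expand $g^2$ and apply Lemma A.3 to each term, using at most two projections. It follows that $F(z)=\mathbb E_zg^2$ is holomorphic on $K_\kappa$, with $|F|\le CS^2$.

Let $E$ be the set of $z$ in the conditional support of $Z$ with $\mathbb E_z\min\{g^2,1\}\le2\varepsilon_u$. It has conditional probability at least $1/2$, so $|E|\ge\rho/2$. On $E$, Hölder's inequality gives, for any $p>1$,

$$F(z)\le2\varepsilon_u+(\mathbb E_z|g|^{2p})^{1/p}(2\varepsilon_u)^{1-1/p}\le C_pS^2\varepsilon_u^{1-1/p}.$$

Fix $z\in K$. Some segment from $z$ to the boundary of $K$ meets $E$ in relative length at least $|E|/m$. Indeed, let $R_\omega$ be the length of the segment in direction $\omega$, and let $\ell_\omega$ be the length of its intersection with $E$. Polar coordinates give

$$|E|\le\int R_\omega^{m-1}\ell_\omega\,d\omega,\qquad1=\frac1m\int R_\omega^m\,d\omega,$$

so $\ell_\omega<|E|R_\omega/m$ cannot hold for every direction with $R_\omega>0$.

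Parametrize this segment by $I=[0,1]$. Along it, $F$ is holomorphic on the fixed domain

$$\Omega=\{s\in\mathbb C:\operatorname{dist}(s,I)<1/(\kappa\sqrt m)\}.$$

Apply Lemma A.2 with $\lambda=\rho/(2m)$ and $q=q_0$ from (A.1). We obtain

$$F(z)\le C_pS^2\varepsilon_u^{(1-1/p)\log(1/q)/\log(C_0/(q\rho))}.$$

Take square roots, and choose $p$ large enough for the given $\theta$.

For the last assertion, apply Lemma A.2 directly to $F$ on $K_\kappa$. Every point of $E$ is within $\ell$ of $z$, so (A.1) permits $q=\min\{q_0,C_0\ell\}$, after enlarging $C_0$. ∎

**Proof of Theorem 3.8.** *Part 1.* The network $\tau(x_{\mathcal L}+\gamma)_+/\gamma-\tau$ has zero excess loss. Thus $J(f)=O(\beta)$ and $B(f)=O(1)$.

Apply Theorem 3.7 to the shift $Z\equiv0$, under which $X_{\mathcal H}$ is independent of $Y$. For small $\beta$, averaging yields a single point $x^*$ with

$$|f(\gamma y,x^*)-\tau y|=O(\beta^\theta)\qquad\text{for both }y=\pm1.$$

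The network $f(\cdot,x^*)$ has norm $B_{\mathcal L}=\sum_j|a_j||w_{j,\mathcal L}|$. Adding a constant and an $O(\beta^\theta)$ multiple of $(x_{\mathcal L}+\gamma)_+$ makes its excess loss zero. Hence $J^*\le\beta(B_{\mathcal L}+O(\beta^\theta))$.

On the other hand, the AM–GM inequality gives

$$J(f)\ge\beta\Big(B_{\mathcal L}+\frac12\sum_j\|w_{j,\mathcal H}\|^2\Big).$$

Comparing these bounds with $J(f)\le J^*+\beta^2$ proves the claim about the weights. Finally, Lemma A.3 gives

$$\mathcal V(f)\le\sum_j\mathbb E(w_{j,\mathcal H}^\top\xi)^2\le C\sum_j\|w_{j,\mathcal H}\|^2.$$

*Part 2.* The proof of Theorem 3.2 applies unchanged to $X_{\mathcal L}=\gamma Y$. So (A.3) holds, and the conflict distribution has $\operatorname{err}_{\pi'}(f)\ge\frac12-o(1)$.

Suppose that $\mathbb E\operatorname{Var}(f\mid Y)/\Lambda^2\to0$ along a subsequence, and put $t(y)=\mathbb E[f\mid Y=y]/\Lambda$. By (A.3), $yt(y)\ge\frac12-o(1)$ and $B(f/\Lambda)=O(1)$. Theorem 3.7 then gives $f/\Lambda-t(Y)\to0$ in probability under $\pi'$. This implies $\operatorname{err}_{\pi'}(f)\to0$, a contradiction.

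Therefore, by Cauchy–Schwarz and (A.3),

$$c\Lambda^2\le\mathbb E\operatorname{Var}(f\mid Y)\le\|a\|^2\,\mathcal V(f)\le C\Lambda\,\mathcal V(f).\qquad∎$$

**Proof of Theorem 3.9.** Modify SGD to skip the update whenever $\|\tilde X_i\|>R$. The two processes agree for $T$ steps with probability at least $1-1/T$.

For the modified process, let $v_i=Y_if_i(X_i)-\tau$. Set $\psi_i=\psi(v_i)$ on update steps and $\psi_i=0$ on skipped steps. Put $A_i=(s_i-s^*,a_i)$. We prove by induction that

$$\|A_i\|^2+\eta\sum_{j<i}\psi_j\le D^2,\qquad\|W_i\|_F^2\le3D^2.\tag{A.5}$$

Since $f$ is linear in $(s,a)$ and $s^{*\top}\tilde X=\tau Y$, on an update step we have

$$\langle\nabla_{s,a}\psi_i,A_i\rangle=\psi'(v_i)v_i\ge\psi_i.$$

Lemma A.1 and the induction hypothesis give

$$\|\nabla_{s,a}\psi_i\|^2\le\tfrac12\psi_iR^2(1+3D^2)\le\psi_i/\eta.$$

Thus $\|A_{i+1}\|^2\le\|A_i\|^2-\eta\psi_i$, which preserves the first bound in (A.5).

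For the second bound, homogeneity of ReLU gives $\langle\nabla_W\psi_i,W_i\rangle=\langle\nabla_a\psi_i,a_i\rangle$, as in Du et al. (2018). So in one step, $\|W\|_F^2-\|a\|^2$ increases by at most

$$\eta^2\|\nabla_W\psi_i\|_F^2\le\tfrac12\eta^2\psi_iR^2D^2\le\eta\psi_i/4.$$

Summing gives $\|W_{i+1}\|_F^2\le\|W_0\|_F^2+\|a_{i+1}\|^2+D^2/4\le3D^2$, which completes the induction.

A linear function can be written with two ReLU units. So $g_i=f_i-s^{*\top}\tilde x$ is a network with $B(g_i)\le4D^2$, and it equals $f_i-\tau Y$ under both distributions. The sample used at step $i$ is independent of $f_i$. Hence (A.5) and Lemma A.1 imply

$$\frac1T\sum_{i<T}\mathbb E\,\mathbb E_\pi\min\{g_i^2,1\}\le\frac{CD^2}{\eta T}+T^{-2}.$$

A classification error requires $|g_i|\ge\tau$. Theorem 3.7 and Jensen's inequality now give the stated bound, which also absorbs the coupling error $1/T$. ∎

### A.4 Proofs for Section 3.3

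**Proof of Theorem 3.10.** Condition on $U=u$. Write $f(x)=\Phi(h(x))$, where $h(x)\in[-1,1]^N$ is the first hidden layer. The output is within $B$ of its bias. We may assume that this bias is within $B+1$ of $t(u)$, since otherwise $|f-t|\ge1$ everywhere and the conditional claim is trivial. Define

$$G(\lambda,h)=(\Phi(\lambda h)-t(u))^2.$$

*Step 1: a geometrically convergent expansion.* On $|\operatorname{Im}w|\le\pi/4$, we have $|\tanh w|\le1$ and $|\operatorname{Im}\tanh w|\le2|\operatorname{Im}w|$. Imaginary parts therefore grow by a factor of at most $2B$ per layer. For some $\delta=\delta(B,k)>0$, it follows that $G(\cdot,h)$ is holomorphic and bounded by $C$ on the strip $|\operatorname{Im}\lambda|<\delta$, uniformly over $h\in[-1,1]^N$.

The map $\lambda(\omega)=(4\delta/\pi)\operatorname{artanh}\omega$ sends the unit disc onto this strip, and sends some $\omega_0\in(0,1)$ to $1$. Write $G(\lambda(\omega),h)=\sum_nG_n(h)\omega^n$. Cauchy's estimates give

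$$|G_n(h)|\le C,\qquad(f-t)^2=\sum_{n\ge0}G_n(h)\,\omega_0^n.$$

*Step 2: the coefficients are controlled polynomials.* Work in the Banach algebra of power series in $h$, with the $\ell_1$ norm on coefficients. At any real point $b$, the $j$-th Taylor coefficient of tanh is at most $2^j$ in absolute value. Hence

$$\|\tanh(b+v)-\tanh b\|_1\le4\|v\|_1\qquad\text{whenever }\|v\|_1\le1/4.$$

Expand each unit around its real value at $h=0$, and induct over layers. This shows that $\lambda\mapsto G(\lambda,\cdot)$ is a bounded holomorphic map into the algebra on a disc about zero. The radius and bound depend only on $B$ and $k$.

Since $\lambda(0)=0$, Cauchy's estimates in $\omega$ give $\|G_n\|_1\le C^{n+1}$. Terms of degree $j$ in $h$ carry a factor $\lambda(\omega)^j=O(\omega^j)$. Thus $G_n$ is a polynomial of degree at most $n$.

*Step 3: analyticity in the latent feature.* A monomial of degree at most $n$ in $h(X)$ is bounded by one and depends on at most $n$ projections of $\xi$. By Lemma A.3, $F_n(z)=\mathbb E_zG_n(h(X))$ is holomorphic on $K_\kappa$ and bounded there by $C_2^{n+1}$, for a constant $C_2\ge1$. By Step 1, it is bounded by $C$ on $K$.

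Restrict to any segment in $K$, and let $\Omega$ be as in the proof of Theorem 3.7. Let $H$ be harmonic on $\Omega\setminus[0,1]$, with boundary values $0$ on $[0,1]$ and $1$ on $\partial\Omega$. The maximum principle for $\log|F_n|$ gives

$$|F_n(s)|\le C\,C_2^{(n+1)H(s)}.$$

By continuity of $H$, there is a fixed convex neighborhood $\Omega'\subset\Omega$ of $[0,1]$ on which $C_2^{H}\le\omega_0^{-1/2}$. There, $\sum_n\omega_0^nF_n$ converges uniformly to a holomorphic extension of $F(z)=\mathbb E_z(f-t)^2$, bounded by a constant.

Finally, $|f-t|\le2B+1$. So $F\le C\varepsilon_u$ on a subset of $K$ of volume at least $\rho/2$, with $\varepsilon_u$ as before. The segment argument from Theorem 3.7 and Lemma A.2 on $\Omega'$ give $\sup_KF\le C\varepsilon_u^{2\theta}$ for some $\theta\in(0,1/2]$. Take square roots and average over $u$. ∎

**Proof of Proposition 3.11.** With $f_0$ from the proof of Theorem 3.2, set

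$$f=\tau\big[(12f_0/\Delta+1)_+-(12f_0/\Delta-1)_+-1\big].$$

Use the $2d$ first-layer weight vectors $\pm e_i/\sqrt d$. The $4d$ second-layer weights are then $O(1/\sqrt d)$, so the sum of squared weights is $O(1)$.

By (A.2) and a Chernoff bound, $Yf_0\ge\Delta/12$ with probability at least $1-e^{-cd}$ under $\pi$. On that event, $f=\tau Y$. Since $|f|\le\tau$ everywhere, the excess loss is $O(e^{-cd})$. Under $\pi'$, the same bound gives $f=-\tau Y$ with probability at least $1-e^{-cd}$. ∎
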